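\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,natbib,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Worst-Case Loss from Threshold Policies in the Optimal Stopping of Spectrally Negative Jump Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how much is lost when the optimal stopping of a spectrally negative jump diffusion is replaced by the choice of the best exercise threshold. We assume that the payoff is nondecreasing and satisfies a standard unimodality condition under which a threshold is optimal for the associated continuous diffusion. If the jump intensity $\lambda$ is at most the discount rate $r$, the best threshold policy earns at least the fraction $\frac12(1+\sqrt{r/(r+\lambda)})$ of the value, and this constant is optimal. A different formula gives the optimal constant when $\lambda\geq 6r$. For the remaining intensities we give explicit bounds and show that a third regime occurs. The optimal constants are approached by capped call options which satisfy the hypotheses of the representation theorem in the 2013 preprint of Alvarez, Matom\"aki and Rakkolainen, according to which there should be no loss.
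\end{abstract}

\section{Introduction}

Perpetual American options and irreversible investment opportunities are valued by solving optimal stopping problems (see \citet{DP}). In applications the solution is usually sought among threshold policies, which exercise as soon as the underlying process reaches a chosen level. If the process has no upward jumps, finding the best such policy amounts to maximizing a function of one variable. It is therefore useful to know both when this simplification is exact and how much it can cost when it is not.

For linear diffusions the first question is well understood. It can be approached through martingales (\citet{BL}), through nonlinear programming (\citet{A01}), or through concave majorants (\citet{DK}). For processes with jumps, the optimality of threshold policies has been derived from representations in terms of the running supremum by \citet{M02}, \citet{MS}, and \citet{CST}; see also \citet{AM}. In the L\'evy case, \citet{LY} obtain one-sided solutions for increasing log-concave payoffs, \citet{LZ} allow random discounting, and \citet{EK} treat spectrally negative models whose stopping region need not be one-sided. These studies characterize exact solutions. We are not aware of an earlier sharp bound on the loss from a threshold policy in a jump diffusion model.

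The work closest to ours is \citet{AMR}, referred to below as AMR. All statements and numbers quoted from it refer to the arXiv version. AMR allow the drift, the volatility and the downward jumps to depend on the state. They bound the value $V$ by the values of two problems for the continuous diffusion which the process follows between jumps. Their representation theorem then asserts that $V$ equals
$$
\hat V(x)=\psi(x)\sup_{y\geq x}\frac{g(y)}{\psi(y)},
$$
where $g$ is the payoff and $\psi$ the increasing fundamental solution, provided that the diffusion problems satisfy a single crossing condition and sufficiently large jumps are possible. The function $\hat V$ is the value of the best threshold policy. It is also the value of the deterministic, certainty equivalent timing problem introduced in AMR.

Our objective is to find out how far this reduction can be taken, by computing the largest possible value of the ratio $V/\hat V$. We assume that the payoff is nondecreasing, that the diffusion problem at the discount rate $r$ is solved by a threshold, and that the ratio maximized in that problem is nondecreasing up to this threshold. This is weaker than the hypotheses of AMR. The supremum of $V/\hat V$ over all such models with jump intensity $\lambda$ turns out to be
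$$
\frac{2\sqrt{r+\lambda}}{\sqrt r+\sqrt{r+\lambda}}\quad\text{if }\lambda\leq r,
\qquad\quad
1+\Big(\frac{\lambda}{r+\lambda}\Big)^2\Big(\frac{r}{r+\lambda}\Big)^{r/\lambda}\quad\text{if }\lambda\geq 6r .
$$
The two formulas come from different mechanisms. In both cases the threshold policy forgoes an opportunity to exercise below the current state. When jumps are rare, the extremal process reaches that opportunity by diffusing, and when they are frequent it does so by jumping. We do not determine the supremum for $r<\lambda<6r$. For that range we give explicit bounds, and we show that at $\lambda=2.24\,r$ a combination of the two mechanisms exceeds both formulas.

All our lower bounds are obtained with capped call options which meet the hypotheses of the representation theorem. That theorem therefore does not hold as stated, and in the two ranges above our bounds are the best inequalities that can replace it. The accompanying rule of stopping at every state above the maximizer of $g/\psi$ admits no such bound. We show that it can earn an arbitrarily small fraction of the value, for every $\lambda>0$.

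Section 2 describes the model. The upper bounds are proved in section 3 and the examples are constructed in section 4. Section 5 states the main theorem, section 6 illustrates it numerically, and section 7 concludes.

\section{The Setup and Basic Assumptions}

Let $W$ be a Wiener process and $N$ an independent Poisson random measure with intensity $\lambda\mathfrak m(du)dt$, where $\lambda>0$ and $\mathfrak m$ is a probability measure. On $\mathcal I=(a,b)$ we consider the jump diffusion
$$
dX_t=\tilde\alpha(X_t)dt+\sigma(X_t)dW_t+\int\gamma(X_{t-},u)N(du,dt).
$$
We assume that $\tilde\alpha$ and $\sigma>0$ are locally Lipschitz, that $\gamma$ is measurable and continuous in $x$, and that $a-x<\gamma(x,u)\leq0$. The associated diffusion $\tilde X$ solves the same equation without the jump term, and its boundaries are assumed to be natural. The generators of $\tilde X$ and $X$ are
$$
\tilde{\mathcal A}=\tfrac12\sigma^2\frac{d^2}{dx^2}+\tilde\alpha\frac{d}{dx},\qquad
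\mathcal G=\tilde{\mathcal A}+\lambda(\mathcal J-1),\qquad
(\mathcal Jv)(x)=\int v(x+\gamma(x,u))\mathfrak m(du).
$$
We write $\tau_y$ and $\tilde\tau_y$ for the first passage times of $X$ and $\tilde X$ to $[y,b)$. The increasing fundamental solution of $\tilde{\mathcal A}\phi=r\phi$ satisfies $\phi'>0$ and $\mathbb E_x[e^{-r\tilde\tau_y}]=\phi(x)/\phi(y)$ for $x\leq y$ (see \citet{BS}, Chapter II).

The payoff $g$ is continuous and nondecreasing, and it is positive precisely on $(x_0,b)$ for some $x_0\in\mathcal I$. For $r>0$ let
$$
V(x)=\sup_\tau\mathbb E_x[e^{-r\tau}g(X_\tau)],\qquad
\tilde V_r(x)=\sup_\tau\mathbb E_x[e^{-r\tau}g(\tilde X_\tau)],
$$
where nothing is paid on $\{\tau=\infty\}$. We have $V\leq\tilde V_r$, because $X\leq\tilde X$ and $\tilde V_r$ is nondecreasing and $r$-excessive for $\tilde X$ (AMR, Lemma 3.1). Our upper bounds require the following condition, which does not involve the jumps.
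\begin{description}
\item[(A)] There is $x_r^*\in\mathcal I$ such that $g^+/\phi$ is nondecreasing on $(a,x_r^*]$ and $\tilde V_r=g$ on $[x_r^*,b)$.
\end{description}
Our examples satisfy a stronger condition.
\begin{description}
\item[(B)] The coefficients are globally Lipschitz. The payoff vanishes only at $x_0$ and is piecewise $C^2$ with finitely many kinks. For every $\theta\in[r,r+\lambda]$ there is $\hat x_\theta>x_0$ such that, away from the kinks, $\tilde{\mathcal A}g-\theta g$ is positive below $\hat x_\theta$ and negative above it. Kinks below $\hat x_\theta$ are convex, kinks above it are concave, and none lies in $(\hat x_{r+\lambda},\hat x_r)$. From every state a jump lands below $x_0$ with positive probability.
\end{description}
Condition (B) implies (A) by Lemma 3.4 of AMR and its proof. Together with the existence of $\psi$, it also implies the hypotheses of their representation theorem (Theorem 4.1, alternative (ii)).

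The following constants are used throughout:
\begin{gather*}
p=1+\frac\lambda r,\qquad \beta=1-\frac1p,\qquad
\delta=\max_{0\leq s\leq1}(s-s^p)=\beta p^{-1/(p-1)},\\
d_1=\frac{\sqrt p-1}{\sqrt p+1},\qquad d_2=\beta\delta .
\end{gather*}
We first record the properties of $\psi$ that we need. The inequalities are those of Lemma 3.2 of AMR combined with Jensen's inequality.

\begin{lemma}\label{psi}
There is a positive increasing $\psi\in C^2(\mathcal I)$ with $\mathcal G\psi=r\psi$ such that, for $x\leq y$,
\begin{equation}\label{elast}
\Big(\frac{\phi(x)}{\phi(y)}\Big)^p\leq\mathbb E_x[e^{-r\tau_y}]=\frac{\psi(x)}{\psi(y)}\leq\frac{\phi(x)}{\phi(y)}.
\end{equation}
The process $e^{-rt}\psi(X_t)$ is a supermartingale, and it is a bounded martingale when stopped at $\tau_y$.
\end{lemma}
\begin{proof}
Counting only the paths on which $N$ has no point before $\tau_y$ gives
$\mathbb E_x[e^{-r\tau_y}]\geq\mathbb E_x[e^{-pr\tilde\tau_y}]\geq(\phi(x)/\phi(y))^p$.
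The upper bound holds because $\mathcal G\phi\leq r\phi$. Since $X$ has no upward jumps, the strong Markov property shows that $\mathbb E_x[e^{-r\tau_y}]$ is a ratio $\psi(x)/\psi(y)$ and gives the martingale property. The supermartingale property follows from Fatou's lemma as $y\uparrow b$.

By \eqref{elast}, $\psi$ is increasing and continuous, so $\mathcal J\psi$ is continuous. Stop the martingale at the first point of $N$ or at the exit from a compact interval, whichever comes first. The resulting identity is the Feynman--Kac formula for the solution of $\tilde{\mathcal A}v-(r+\lambda)v=-\lambda\mathcal J\psi$ on that interval with the boundary values of $\psi$. Hence $\psi$ is $C^2$ and solves this equation.
\end{proof}

By Lemma \ref{psi}, $\hat V(x)=\psi(x)\sup_{y\geq x}g(y)/\psi(y)$ is the supremum of the values of the policies $\tau_y$, so $0<\hat V\leq V$. It also equals the certainty equivalent value $\sup_te^{-rt}g(\hat X_t)$ of AMR, where $\hat X'=r\psi(\hat X)/\psi'(\hat X)$ and $\hat X_0=x$. The quantity we study is
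$$
C(p)=\sup\frac{V(x)}{\hat V(x)},
$$
where the supremum is taken over all states and all problems which satisfy (A) and $1+\lambda/r=p$. Since $g\leq\hat V(x)(1+\psi/\psi(x))$, it is immediate that $C(p)\leq2$.

\section{Bounding the Value}

In this section and the next we choose the unit of time so that $r=1$. Thus $\lambda=p-1$ and $\beta=\lambda/p$.

Assume (A) and fix an initial state $x_1$. If $x_1\geq x_r^*$, then $V(x_1)\leq\tilde V_r(x_1)=g(x_1)\leq\hat V(x_1)$ and there is no loss. We therefore suppose that $x_1<x_r^*$, and rescale $\phi$, $\psi$ and $g$ so that
$$
\phi(x_1)=\psi(x_1)=\hat V(x_1)=1 .
$$
Then $g\leq\psi$ above $x_1$, and (A) gives $g\leq\phi$ below $x_1$. Consequently
\begin{equation}\label{major}
g\leq\psi+f,\qquad f=(\phi-\psi)^+ .
\end{equation}
We use $s=\phi(x)$ as the state variable and keep the same names for all functions. The initial state becomes $s=1$, and
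$$
\tilde{\mathcal A}v=\frac{v''}{n}+sv',\qquad\text{where }n=\frac{2}{(\sigma\, d\phi/dx)^2}
$$
is positive and continuous. By \eqref{elast}, we have $s\psi'\leq p\psi$ everywhere, $s^p\leq\psi\leq s$ for $s\leq1$, and $f=0$ for $s\geq1$. In particular
$$
f\leq G(\psi),\qquad G(v):=\max_{0\leq u\leq v}(u^{1/p}-u)\leq\delta,
$$
and $G$ is nonnegative, nondecreasing and concave.

As in \citet{BL}, the term $\psi$ in \eqref{major} contributes at most one to the value. To handle $f$ we condition on the first jump, a device used by \citet{G86} and \citet{B09}.

\begin{lemma}\label{reduction}
There is a continuous function $D$ with $f\leq D\leq G(\psi)$ and $V(1)\leq1+D(1)$. If $D(1)>d_2$, there is a state $z<1$ such that on $[z,1]$ we have $D'\leq0$ and
\begin{equation}\label{odes}
\psi''=n(p\psi-s\psi'-\lambda\mathcal J\psi),\qquad D''=n(pD-sD'-\lambda\mathcal JD).
\end{equation}
Moreover, with $w=\psi(z)$ and $k=pw/z$,
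\begin{equation}\label{atz}
D(z)=z-w,\qquad 1\leq\psi'(z)\leq k,\qquad \sup D\leq\delta_1:=\beta zk^{-1/\lambda}.
\end{equation}
\end{lemma}
\begin{proof}
For bounded continuous $v$ put
$$
(\mathcal Tv)(s)=\sup_\tau\mathbb E_s\Big[e^{-p\tau}f(\tilde X_\tau)+\lambda\int_0^\tau e^{-pt}(\mathcal Jv)(\tilde X_t)dt\Big].
$$
Let $\mathcal R$ be the resolvent of $\tilde X$ at the rate $p$. Then $\mathcal Tv-\lambda\mathcal R\mathcal Jv$ is the value of stopping $\tilde X$ with discount rate $p$ and the bounded continuous payoff $f-\lambda\mathcal R\mathcal Jv$. Such a value is continuous and $p$-excessive, and it is $p$-harmonic where it exceeds the payoff (\citet{DK}). The map $\mathcal T$ is a contraction with constant $\beta$. Its fixed point $D=\lim_i\mathcal T^i0$ satisfies $D\geq f$, and $\tilde{\mathcal A}D=pD-\lambda\mathcal JD$ on $\{D>f\}$.

The excessivity of $D-\lambda\mathcal R\mathcal JD$ gives $D(s)\geq\mathbb E_s[e^{-(t\wedge T_1)}D(X_{t\wedge T_1})]$, where $T_1$ is the first point of $N$. Iterating at the successive points of $N$ shows that $e^{-t}D(X_t)$ is a supermartingale. Hence $V(1)\leq1+D(1)$ by \eqref{major}.

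Suppose that $\bar v=c_1\psi+c_2\geq f$ with $c_1,c_2\geq0$. Since $\mathcal G\bar v\leq\bar v$, It\^o's formula and Fatou's lemma show that $0\leq v\leq\bar v$ implies $\mathcal Tv\leq\bar v$. Thus $D\leq\bar v$. This proves both $D\leq G(\psi)$ and $D\leq\sup f$.

Now let $D(1)>d_2$ and put $F=D-d_2$. On $\{D>f\}$, which contains the point $1$, we have $\tilde{\mathcal A}F\geq pD-\lambda\delta=pF$. In terms of the scale and speed densities of $\tilde X$, this reads $(F'/S')'\geq pFm'$. If $F'(1)>0$, then $F$ increases on all states above $1$, and
$$
F(s)\geq pF(1)\int_1^sS'(u)\int_1^um'(v)\,dv\,du .
$$
The right side diverges at a natural boundary, whereas $F$ is bounded. Hence $F'(1)\leq0$. It follows that $F'\leq0$ and $F\geq F(1)$ to the left of $1$ for as long as $D>f$. By the same divergence at the lower boundary, there must be a largest $z<1$ with $D(z)=f(z)$. This gives \eqref{odes} and $D(z)=z-w$.

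On $[z,1]$ we have $f\leq D\leq f(z)$. Thus $f'(z)\leq0$, that is, $\psi'(z)\geq1$. For $s\leq z$, \eqref{elast} gives $f(s)\leq s-w(s/z)^p$, and the maximum of the right side over $s\geq0$ is $\delta_1$. Hence $\sup D\leq\sup f\leq\delta_1$.
\end{proof}

Lemma \ref{reduction} turns the question into an extremal problem for the system \eqref{odes}, in which the function $n$ and the jump distributions are free. If $n=0$, then $D$ and $\psi$ are linear on $[z,1]$. In that case $1\leq w+(1-z)k$, which means that
$$
w\geq c(z):=\frac{z}{z+p(1-z)}.
$$
Elementary calculus gives
\begin{equation}\label{d1}
\max_{0\leq z\leq1}\big(z-c(z)\big)=d_1,\qquad\text{attained at } z=\frac{\sqrt p}{\sqrt p+1},\quad c(z)=1-z.
\end{equation}
A positive $n$ allows $\psi$ to bend, which can lower $w$, but it forces $D$ to bend as well. The next lemma shows that the second effect dominates when jumps are rare.

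\begin{lemma}\label{low}
If $p\leq2$, then $D(1)\leq d_1$.
\end{lemma}
\begin{proof}
Here $\beta\leq1/2$. Put $\Lambda=d_1/\beta=(1+\sqrt{1-\beta})^{-2}$. As a function of $\beta$, it exceeds $1/3$ at $\beta=1/2$ and has derivative less than $1/3$ on $[0,1/2]$. Therefore
\begin{equation}\label{Lam}
\Lambda\geq\max\Big\{\frac14,\frac{1+2\beta}{6}\Big\}.
\end{equation}
Since $\delta\leq1/4$, we have $d_1\geq d_2$. Suppose that $D(1)>d_1$, so that Lemma \ref{reduction} applies, and write $c=c(z)$. Then $z-w\geq D(1)>z-c$, so $w<c$. Moreover,
\begin{equation}\label{Dconvex}
D''\geq n\lambda(\Lambda-\mathcal JD)\geq0\quad\text{on }[z,1].
\end{equation}

Define the nondecreasing Lipschitz function $M(s)=\max\{k,\max_{[z,s]}\psi'\}$ and let
$$
\Pi(s)=w+\int_z^sM(u)du+(1-s)M(s).
$$
We have $\Pi'=(1-s)M'$ almost everywhere, $\Pi(z)=w/c<1$, and $\Pi(1)\geq\psi(1)=1$. Let $s_1$ be the first point at which $\Pi=1$. We claim that
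\begin{equation}\label{claim}
c(1-s)M'(s)\leq(s-z)D''(s)\quad\text{for almost every }s\in(z,s_1).
\end{equation}
Given the claim, integration and \eqref{Dconvex} yield
$$
c-w\leq\int_z^1(s-z)D''(s)ds\leq D(z)-D(1)=z-w-D(1).
$$
Hence $D(1)\leq z-c\leq d_1$, a contradiction.

To prove \eqref{claim} it suffices to consider a point with $M'(s)>0$. At such a point $M=\psi'$ and $M'=\psi''$. Put $h=s-z$ and $E=p\psi(s)-sM(s)$. By \eqref{odes} and \eqref{Dconvex}, it is enough to show that
$$
\Theta:=\frac{c(1-s)}{h}\Big(\frac E\lambda-\mathcal J\psi\Big)+\mathcal JD\leq\Lambda .
$$
From $\psi(s)\leq w+hM$ and $pw=zk$ we obtain
\begin{equation}\label{E}
E\leq\lambda hM-z(M-k).
\end{equation}

\emph{Case 1: $\lambda h\leq z$.} Then $E\leq\lambda hk$. Write $\vartheta=h/(1-z)$ and $\mathcal J\psi=y^2$ with $y\in[0,1]$. Since $ck(1-z)=w(1-c)\leq c(1-c)$, the first term of $\Theta$ is at most
$$
(1-\vartheta)\,c\Big(1-\frac{y^2}{\vartheta}-c\Big)\leq\frac{1-\vartheta}{4}\Big(1-\frac{y^2}{\vartheta}\Big)^+\leq\frac{(1-y)^2}{4}.
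$$
By Jensen's inequality, $\mathcal JD\leq G(y^2)=u^{2/p}-u^2$ for some $u\in[0,y]$. The weighted arithmetic-geometric mean inequality gives $u^{2/p}\leq2\beta u+(1-2\beta)u^2$. Hence
$$
\Theta\leq\max_{0\leq u\leq1}\Big\{\frac{(1-u)^2}{4}+2\beta u(1-u)\Big\}.
$$
This maximum is convex in $\beta$. It equals $1/4$ for $\beta\leq1/4$ and $1/3$ for $\beta=1/2$. It is therefore at most the right side of \eqref{Lam}.

\emph{Case 2: $\lambda h>z$.} Since $h<1-z$, we have $z=\beta y$ for some $y\in(0,1)$, and $c=\beta(1-\beta)y/(1-\beta^2y)$. By \eqref{E}, $E\leq\lambda hM$. From $\Pi(s)\leq1$ and $k\geq1$ we get
$$
(1-s)M\leq1-w-kh\leq1-\frac zp-\frac z\lambda=1-(1-\beta^2)y.
$$
Also $\mathcal JD\leq\delta_1\leq\beta^2y$. Dropping the term $\mathcal J\psi$, we find that
$$
\Theta\leq\beta y\,\frac{1-(1-\beta-\beta^2+2\beta^3)y}{1-\beta^2y}\leq\frac{4\beta}{3}\,y\Big(1-\frac y2\Big)\leq\frac{2\beta}3\leq\frac{1+2\beta}{6}.
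$$
The second step uses $1-\beta-\beta^2+2\beta^3=\frac12+(\frac12-\beta)(1-2\beta^2)\geq\frac12$. By \eqref{Lam}, the proof is complete.
\end{proof}

Frequent jumps require a different argument. For $D(z)$ to be large, $w$ has to be close to its lower bound $z^p$. That bound came from Jensen's inequality, so the passage time from $z$ up to $1$ must then be nearly deterministic. The next lemma shows that such a diffusion is unlikely to return from $1$ to $z$.

\begin{lemma}\label{tradeoff}
Assume that $D(1)>d_2$. Let $H$ solve
\begin{equation}\label{hom}
H''=n(pH-sH')
\end{equation}
on $[z,1]$ with $H(1)=1$ and $H'(1)=0$. Define $\xi\geq0$ by $w=z^pe^{\beta\xi^2/2}$, and put $T=p\log(1/z)$ and $Y=\xi+\xi^2/2$. Then $Y>0$ and
$$
R:=\frac1{H(z)}\leq\min\Big\{1,\ \exp\Big(T-\frac{T^2}{Y}\Big)\Big\}.
$$
\end{lemma}
\begin{proof}
Let $\rho(s)=\exp\int_z^sun(u)du$, so that \eqref{hom} reads $(\rho H')'=p\rho nH$. Thus $H\geq1$ and $H'\leq0$.

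Let $\chi$ be a solution of \eqref{hom} with $z\chi'(z)=p\chi(z)>0$. The function $E=p\chi-s\chi'$ satisfies $E(z)=0$, $(\rho E)'=\lambda\rho\chi'$, and $\chi''=nE$. Hence $\chi$ is increasing and convex, and $\chi/s^p$ is nonincreasing. Normalize it so that $\chi(1)=1$, and write $\chi'(1)=pe^{-u}$ with $u\geq0$. The Wronskian $\rho(\chi'\psi-\chi\psi')$ is nonnegative at $z$ and has derivative $\lambda\rho n\chi\mathcal J\psi\geq0$. Therefore $\chi/\psi$ is nondecreasing and $\chi(z)\leq w$.

We first show that
\begin{equation}\label{u}
u\leq\beta\xi .
\end{equation}
By convexity, $s-\chi/\chi'$ is nondecreasing. It equals $\beta z$ at $z$ and $\beta\zeta$ at $1$, where $\zeta=1-(e^u-1)/\lambda$. Thus $z\leq\zeta\leq1$. The tangent at $1$ gives $\chi(\zeta)\geq\zeta e^{-u}$, so
$$
e^{\beta\xi^2/2}\geq\frac{\chi(z)}{z^p}\geq\frac{\chi(\zeta)}{\zeta^p}\geq e^{-u}\zeta^{-\lambda}.
$$
Taking logarithms and using $-\log(1-v)\geq v+v^2/2$, we obtain
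$$
\frac{\beta\xi^2}{2}\geq e^u-1-u+\frac{(e^u-1)^2}{2\lambda}\geq\frac{u^2}{2\beta},
$$
which proves \eqref{u}.

Next put $F=\rho(pH-sH')$, so that $F'=\lambda\rho H'$. The constant Wronskian $\rho(\chi'H-\chi H')$ equals $F(z)\chi(z)/z$ at $z$ and $F(1)e^{-u}$ at $1$. Hence, by \eqref{u},
$$
\log\frac{F(z)}{F(1)}=\log\frac{z}{\chi(z)}-u\geq\beta(T-Y).
$$
On the other hand, $\varepsilon=-sH'/H$ is nonnegative and $\int_z^1\varepsilon\,ds/s=\log H(z)$. Jensen's inequality gives
$$
\log\frac{F(z)}{F(1)}=\lambda\int_z^1\frac{\varepsilon}{p+\varepsilon}\,\frac{ds}{s}\leq\beta T\,\frac{\log H(z)}{T+\log H(z)}.
$$
Together these inequalities say that $Y\geq T^2/(T+\log H(z))$, which is the assertion.
\end{proof}

We can now weigh the gain from diffusing back to $z$ against the reduction of $f$ which this possibility entails. Define
$$
\Gamma(p)=\max_{0\leq\xi\leq1}\ e^{-\xi^2/(2p)}\Big(1+\frac{3\,e^\xi}{2(p-1)}\,p^{-p/(p-1)}\Big).
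$$

\begin{lemma}\label{high}
For every $p>1$ we have $D(1)\leq d_2\Gamma(p)$. If $p\geq7$, then $D(1)\leq d_2$.
\end{lemma}
\begin{proof}
Since $\Gamma(p)>1$, we may assume that $D(1)>d_2$. By \eqref{odes} and \eqref{atz}, $Z=D-\beta\delta_1$ satisfies $Z''\geq n(pZ-sZ')$. Thus $\rho(Z'H-ZH')$ is nondecreasing, and it is nonpositive at $1$. It follows that $Z(1)\leq RZ(z)$. Since $\delta_1=\delta e^{-\xi^2/(2p)}$, this can be written as
\begin{equation}\label{master}
D(1)\leq d_2\,e^{-\xi^2/(2p)}\Big(1+\frac{BR}{\lambda}\Big),\qquad B=\frac{p(z-w)}{\delta_1}-\lambda .
\end{equation}
In particular $B>0$.

Write $k=e^{\beta j}$ with $j\geq0$, and put $L=(\log p)/\beta$. The definitions of $k$ and $\delta_1$ give
$$
T=L+\frac{\xi^2}{2}-j,\qquad B=\frac{pe^{j/p}-e^j}{\beta}-\lambda .
$$
As a function of $j$, $B$ equals one at zero. Its derivative is $(e^{j/p}-e^j)/\beta$, which is at most $1-e^j$ by convexity of the exponential. Consequently
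\begin{equation}\label{B}
B\leq2+j-e^j\leq\min\big\{1,\ 1+\log2-\tfrac12e^j\big\}.
\end{equation}
It follows that $Be^j\leq\frac12(1+\log2)^2<\frac32$ and $Be^{2j}\leq\frac{16}{27}(1+\log2)^3<3$. We also have $T-T^2/Y\leq m^2Y-(2m-1)T$ for every real $m$. Lemma \ref{tradeoff} with $m=1$ and $m=3/2$ therefore gives
\begin{equation}\label{two}
BR\leq\min\Big\{1,\ \tfrac32e^{-L+\xi},\ 3e^{-2L+9\xi/4+\xi^2/8}\Big\}.
\end{equation}
Insert the minimum of the first two terms into \eqref{master}. The resulting function of $\xi$ has logarithmic derivative at most $(1-\xi)/p$, so its maximum is attained on $[0,1]$. This proves $D(1)\leq d_2\Gamma(p)$.

Now let $p\geq7$. Then $\beta\geq6/7$, $L\geq\frac76\log7>2.27$, and $e^{-L}<0.104$. We show that
\begin{equation}\label{goal}
BR\leq\tfrac37\xi^2 .
\end{equation}
This implies $BR/\lambda\leq\xi^2/(2p)$, so that \eqref{master} contradicts $D(1)>d_2$.

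For $\xi\geq2$, \eqref{goal} follows from $BR\leq1$. On $[1,2]$ the function $e^\xi/\xi^2$ decreases, so \eqref{two} gives $BR/\xi^2\leq1.5\cdot0.104\,e<3/7$. On $[\frac12,1]$ the function $e^{9\xi/4+\xi^2/8}/\xi^2$ is log-convex and is less than $13$ at both endpoints, so $BR/\xi^2\leq39\cdot0.104^2<3/7$.

Finally, let $\xi\leq1/2$ and put $v=1.15-j$. Since $3.15<e^{1.15}<3.16$, the tangent to the concave function $2+j-e^j$ at $1.15$ shows that $v>0$ and $B\leq2.16\,v$. With $T_0=1.12+\xi^2/2$ we have $T\geq T_0+v$ and $T_0-Y\geq0.62$. Hence
$$
\frac{T^2}{Y}-T\geq\frac{T_0(T_0-Y)+(2T_0-Y)v}{Y}\geq\frac{0.69+1.74\,v}{Y}.
$$
Applying $e^{-x}\leq1/(ex)$ twice and using $Y\leq5\xi/4$, we obtain
$$
BR\leq\frac{2.16\,Y^2}{0.69\cdot1.74\,e^2}\leq\frac{Y^2}4\leq\frac{25}{64}\xi^2 .
$$
This proves \eqref{goal}.
\end{proof}

\section{Extremal Capped Options}

We now construct problems which approach these bounds. The asset grows between jumps at a rate slightly above the discount rate, and its state space has three parts. At low states it has almost no volatility and a jump destroys nearly all of its value. At intermediate states a jump takes it to a fixed level $y$. At high states it is almost free of jump risk, so that waiting for a distant cap is worthwhile.

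Fix $0<y\leq z<1<\ell$ and a smooth function $n\geq0$ on $[z,\ell]$. Let $\chi$ solve
\begin{equation}\label{chi}
\chi''=n\big(p\chi-s\chi'-\lambda(y/z)^p\big),\qquad\chi(z)=1,\quad\chi'(z)=p/z,
\end{equation}
and put $w=1/\chi(1)$. Let $P$ and $Q$ solve \eqref{hom} on $[z,\ell]$ with $P(z)=Q(\ell)=1$ and $P(\ell)=Q(z)=0$. Define
\begin{equation}\label{Delta}
\Delta=P(1)(z-w)+\beta\big(1-P(1)-Q(1)\big)\big(y-w(y/z)^p\big).
\end{equation}

\begin{lemma}\label{realize}
We have $0<w\leq z$. For every $\varepsilon>0$ there is a problem on $(0,\infty)$ which satisfies {\rm(B)} and has $V(1)/\hat V(1)\geq1+\Delta-\varepsilon$. Its payoff is a capped call, $\tilde\alpha$ is linear, and the maps $x\mapsto x+\gamma(x,u)$ are nondecreasing.
\end{lemma}
\begin{proof}
Since $\chi$, $P$ and $Q$ depend continuously on $n$, we may assume that $n>0$. For small $\eta>0$ put $q=1+2\lambda\eta$, $\tilde\alpha(x)=qx$, and $\sigma(x)=x\nu(x)$. Here $\nu$ is the continuous function which equals $\eta$ on $(0,z-2\eta]$ and $\sqrt{2/(x^2n(x))}$ on $[z,\ell]$, is constant on $[z-\eta,z]$ and on $[\ell,\infty)$, and is linear on $[z-2\eta,z-\eta]$.

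At a point of $N$ the state $x$ is, with probability $\eta$, multiplied by an independent uniform variable on $(0,1)$. Otherwise it moves to $\pi(x)$, where
$$
\pi(x)=\eta x\ \text{ on }(0,z-\eta],\qquad\pi(x)=y\ \text{ on }[z,\ell],\qquad\pi(x)=x\ \text{ on }[\ell+1,\infty),
$$
and $\pi$ is interpolated linearly. The coefficients are globally Lipschitz and the jumps preserve order. The boundaries are natural, since $\tilde X$ is a geometric Brownian motion near each of them. All limits below are taken as $\eta\downarrow0$.

\emph{The fundamental solution.} Normalize $\psi(1)=1$. The function $x^{1/q}$ is increasing and concave, so $\mathcal Gx^{1/q}\leq x^{1/q}$. Hence
\begin{equation}\label{power}
\psi(x)/\psi(x')\leq(x/x')^{1/q}\quad\text{for }x\leq x'.
\end{equation}
The elasticity $\kappa=x\psi'/\psi>0$ satisfies
\begin{equation}\label{ric}
x\kappa'=\kappa-\kappa^2+\frac2{\nu^2}(\vartheta-q\kappa),\qquad\vartheta=p-\lambda\frac{\mathcal J\psi}{\psi}\in[1,p].
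\end{equation}
By \eqref{power}, $\mathcal J\psi/\psi\leq\eta^{1/q}+\eta$ on $(0,z-\eta]$, so $\vartheta\to p$ uniformly there. On $(0,z-2\eta]$ the dynamics are scale invariant and $\kappa$ is constant. By \eqref{ric}, this constant is at most $p$ and tends to $p$. Since $\kappa'<0$ wherever $\kappa=p$, we have $\kappa\leq p$ everywhere. On $[z-2\eta,z-\eta]$ we have $x\kappa'\geq-p^2$ wherever $q\kappa\leq\vartheta$, and on $[z-\eta,z]$ the derivative $\kappa'$ is bounded uniformly in $\eta$. Thus $\kappa\to p$ uniformly on $(0,z]$, and $\psi(y)/\psi(z)\to(y/z)^p$.

On $[z,\ell]$ we have $\mathcal J\psi=\psi(y)+O(\eta)\psi$. Continuous dependence for linear differential equations now gives $\psi/\psi(z)\to\chi$ on that interval. In particular
\begin{equation}\label{limits}
\psi(z)\to w,\qquad\psi(y)\to w(y/z)^p,\qquad\psi(\ell)\to w\chi(\ell),
\end{equation}
and $0<w\leq z$ by \eqref{power}. On $[\ell+1,\infty)$ the function $\nu$ is constant and $\vartheta\leq1+\lambda\eta<q$. For each fixed $\eta$, \eqref{ric} therefore gives $\limsup_{x\to\infty}\kappa(x)<1$, so that $x/\psi(x)\to\infty$ as $x\to\infty$.

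\emph{The payoff.} Let $m=\max_{[1,\ell]}x/\psi(x)$. By \eqref{power}, $1\leq m\leq\ell^{1-1/q}\to1$. Let $K$ be the first point of $[\ell,\infty)$ at which $x/\psi(x)=m$, and put
$$
g(x)=\min(x,K)-\eta .
$$
Then $\hat V(1)\leq m$. The function $\tilde{\mathcal A}g-\theta g$ equals $(q-\theta)x+\theta\eta$ below $K$ and is negative above $K$. Thus $\hat x_\theta=K$ for $\theta\leq q$, and $\hat x_\theta=\min\{K,\theta\eta/(\theta-q)\}>\eta=x_0$ for $\theta>q$. The only kink is concave and lies at $\hat x_r=K$. The uniform jumps can take every state below $x_0$. Hence (B) holds.

\emph{The value.} Let $\tau$ be the exit time from $(z,K)$. By Lemma \ref{psi}, $\mathbb E_1[e^{-\tau}\psi(X_\tau)]=1$, and so
$$
V(1)\geq1-\eta+\mathbb E_1\big[e^{-\tau}\big(X_\tau-\psi(X_\tau)\big)\big].
$$
The function $x-\psi(x)$ is nonnegative at $K$. On $(0,z]$ it is at least $x-x^{1/q}$, which tends to zero uniformly. At the cost of an error tending to zero, we may therefore keep only two disjoint events. In the first, the process diffuses to $z$ before it reaches $\ell$ and before the first point of $N$. In the second, the first point of $N$ occurs before the diffusion leaves $(z,\ell)$ and the map $\pi$ is applied, so that $X_\tau=y$. The discounted probabilities of these events tend to $P(1)$ and $\beta(1-P(1)-Q(1))$. By \eqref{limits}, $\liminf V(1)\geq1+\Delta$.
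\end{proof}

Lemma \ref{realize} leaves us free to choose the volatility at the intermediate states. We use three choices.

\begin{corollary}\label{three}
The supremum of $\Delta$ over $y$, $z$, $\ell$ and $n$ is at least $\max\{d_1,d_2\}$. It is strictly larger when $p=3.24$.
\end{corollary}
\begin{proof}
\emph{High volatility.} Take $n=0$ and $z$ as in \eqref{d1}. Then $w=c(z)$, $P+Q=1$, and $P(1)=(\ell-1)/(\ell-z)$. Hence $\Delta\to d_1$ as $\ell\to\infty$.

\emph{Low volatility.} Take $y=p^{-1/\lambda}$, $z\in(y,1)$, and $n=\mu/s^2$. Equation \eqref{hom} has the solutions $s^{k_\pm}$, where $k_+>1$ and $k_-\to-\infty$ as $\mu\to\infty$. Thus $0\leq P(1)\leq z^{-k_-}\to0$ and $0\leq Q(1)\leq1/\ell$. Since $w\leq z$, letting $\mu\to\infty$, then $\ell\to\infty$, and then $z\uparrow1$ gives the lower bound $\beta(y-y^p)=d_2$.

\emph{A combination.} Let $p=3.24=(9/5)^2$. Then $d_2<0.284<2/7=d_1$. Take $z=9/14$ as in \eqref{d1}, so that $c=c(z)=5/14$, and put $y=tz$ with $t=3/5$. Let $n=\mu\omega$, where $\omega\geq0$ is smooth and supported in $(z,1)$. As $\ell\to\infty$ we have $Q(1)\to0$ and $P(1)\to1/H(z)$, where $H$ solves \eqref{hom} with $H(1)=1$ and $H'(1)=0$. For small $\mu$,
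\begin{align*}
H(z)&=1+\mu p\int_z^1(s-z)\omega(s)ds+O(\mu^2),\\
\chi(1)&=\frac1c+\mu\lambda\int_z^1(1-s)\Big(\frac{p(s-z)}{z}-t^p\Big)\omega(s)ds+O(\mu^2).
\end{align*}
The limit of $\Delta$ as $\ell\to\infty$ is therefore $d_1+\mu\int_z^1\Xi\,\omega\,ds+O(\mu^2)$, where
$$
\Xi(s)=\lambda c^2(1-s)\Big(\frac{p(s-z)}{z}-t^p\Big)-(s-z)\big(pd_1-\lambda(zt-ct^p)\big).
$$
Substitution gives $\Xi(z+c/3)=\lambda c^3(0.328-1.6\,t^p)$, which is positive because $t^p<0.2$. Choosing $\omega$ concentrated near $z+c/3$ and $\mu$ small completes the proof.
\end{proof}

\section{The Approximation Theorem}

We return to a general discount rate and combine the preceding results.

\begin{theorem}\label{main}
Let $r,\lambda>0$ and $p=1+\lambda/r$, and let $C(p)$ be the least constant such that
$$
\hat V(x)\leq V(x)\leq C(p)\hat V(x),\qquad x\in\mathcal I,
$$
for every problem of section 2 which satisfies {\rm(A)}.
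\begin{enumerate}
\item[(i)] If $\lambda\leq r$, then
$$
C(p)=\frac{2\sqrt{r+\lambda}}{\sqrt r+\sqrt{r+\lambda}}.
$$
\item[(ii)] If $\lambda\geq6r$, then
$$
C(p)=1+\Big(\frac\lambda{r+\lambda}\Big)^2\Big(\frac r{r+\lambda}\Big)^{r/\lambda}.
$$
\item[(iii)] For all $r$ and $\lambda$,
$$
1+\max\{d_1,d_2\}\leq C(p)\leq1+\min\{\delta,\,d_2\Gamma(p)\},
$$
and the first inequality is strict when $\lambda=2.24\,r$.
\end{enumerate}
All three statements remain true if the class of problems is restricted to capped calls which satisfy {\rm(B)} and have a linear $\tilde\alpha$ and order-preserving jumps.
\end{theorem}
\begin{proof}
The constants in (i) and (ii) are $1+d_1$ and $1+d_2$. The upper bounds follow from Lemmas \ref{reduction}, \ref{low} and \ref{high}. The lower bounds follow, within the restricted class, from Lemma \ref{realize} and Corollary \ref{three}.
\end{proof}

Theorem \ref{main} shows that in the ranges (i) and (ii) the additional requirements of (B) do not improve the worst case at all. Neither does the assumption that jumps preserve order.

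It also shows that $C(p)>1$ for every $\lambda>0$, whereas Theorem 4.1 of AMR asserts that $V=\hat V$ under (B). The proof given there verifies the generator inequality in the stopping region for a modified payoff, while it is needed for the candidate value. The two functions agree in the stopping region, but their jump integrals differ when a jump can leave that region. The upper bound $V\leq\tilde V_r$ which we have used is not affected. Nor are the explicit call and capped call examples for L\'evy models in AMR, whose payoffs are log-concave functions of the underlying L\'evy process.

In $\hat V(x)$ the threshold is chosen for the initial state $x$. The representation theorem also proposes one threshold for all initial states, namely the maximizer of $g/\psi$. For that policy there is no counterpart of Theorem \ref{main}.

\begin{theorem}\label{single}
For all $r,\lambda,M>0$ there is a problem satisfying {\rm(B)} and a state $x$, lying above every maximizer of $g/\psi$, at which $V(x)\geq Mg(x)>0$.
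\end{theorem}
\begin{proof}
Let $r=1$, and use the construction of Lemma \ref{realize} with $n=s^{-2}$ and fixed $y<z<1$. By \eqref{chi}, $\chi-\beta(y/z)^p$ is a linear combination of $s^{\sqrt p}$ and $s^{-\sqrt p}$ which does not depend on $\ell$. Its value and derivative at $z$ are positive, so the coefficient of $s^{\sqrt p}$ is positive. We can therefore fix $\ell$ with $w\chi(\ell)>M\ell$.

By \eqref{limits} and $w\leq z$, the limit of $g(y)/\psi(y)$ is at least $(z/y)^\lambda>1$. On the other hand, $\sup_{x\geq1}g(x)/\psi(x)\leq m\to1$. For small $\eta$, every maximizer of $g/\psi$ thus lies below $1$. Finally, $g(K)/g(\ell)\geq K/\ell$ and $K\geq\psi(K)$, so
$$
\frac{V(\ell)}{g(\ell)}\geq\frac{\psi(\ell)}{\psi(K)}\,\frac{g(K)}{g(\ell)}\geq\frac{\psi(\ell)}{\ell}>M
$$
for small $\eta$.
\end{proof}

\section{Explicit Illustrations}

Table \ref{table} evaluates Theorem \ref{main}. A single entry is an exact constant, rounded to three decimals. An interval gives the bounds of part (iii), rounded outwards.

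\begin{table}[!ht]
\centering
\begin{tabular}{|c|c||c|c|}
\hline
$\lambda/r$ & $C(p)$ & $\lambda/r$ & $C(p)$\\
\hline
0.1 & 1.024 & 4 & $[1.427,\,1.453]$\\
0.4 & 1.084 & 5 & $[1.485,\,1.505]$\\
1 & 1.172 & 6 & 1.531\\
2 & $[1.267,\,1.306]$ & 10 & 1.650\\
3 & $[1.354,\,1.389]$ & 100 & 1.936\\
\hline
\end{tabular}
\caption{The Worst-Case Ratio of the Value to the Best Threshold Value}\label{table}
\end{table}

Consider, for instance, the rates $r=0.05$ and $\lambda=0.02$ used in the first two figures of AMR. Under (A), the best threshold policy then earns more than $92.2$ per cent of the value, whatever the drift, the volatility and the jump distribution may be. There are capped calls satisfying (B) for which it earns less than $92.3$ per cent.

The exact formulas also describe the two extremes:
$$
C(p)=1+\frac{\lambda}{4r}+O\Big(\frac{\lambda^2}{r^2}\Big)\quad\text{as }\frac\lambda r\to0,\qquad
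C(p)=2-\frac{\log p+2+o(1)}{p}\quad\text{as }p\to\infty .
$$
Thus rare jumps can already cause a loss of first order in their intensity. When jumps are frequent, the guarantee approaches the factor two which holds for every nondecreasing payoff.

\section{Conclusions}

Under condition (A), the ordinary programming problem approximates the stopping problem of a spectrally negative jump diffusion within a factor which depends only on $\lambda/r$. The same holds for the certainty equivalent valuation. We found the optimal factor for $\lambda\leq r$ and for $\lambda\geq6r$, and showed that in these ranges it cannot be reduced under the hypotheses of the representation theorem of AMR.

Two questions remain open. The first is the value of $C(p)$ for $2<p<7$. We do not claim that these endpoints are best possible, but Theorem \ref{main}(iii) shows that the two formulas cannot cover the whole interval. The second concerns alternative (i) of the representation theorem, in which $\mathcal Gg-rg$ changes sign only once. Our upper bounds apply in that case too, but our examples use alternative (ii), and the optimal constant under (i) may be smaller.

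\end{document}
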